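# How Much of the Majority Can a Manipulation-Free Aggregator Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A society ranks $k$ alternatives, and each of its $n$ members wants the social ranking to be close to her own in Hamming (Kemeny) distance. Suppose that the pairwise majorities form a ranking. On what fraction of the pairs can a strategy-proof aggregator promise to follow them? For deterministic aggregators, when $n$ is sufficiently large in terms of $k$, we show that the answer is $1/2+\Theta(1/k)$. For random aggregators, with incentives and agreement measured in expectation, the answer tends to $2/3$ as $k$ and $n$ grow at any relative rates. Both limits are attained by a single round of duels between alternatives. We also show that, for odd $n>k(k-1)$, every deterministic strategy-proof aggregator that depends only on the majority tournament stays within distance $O(k)$ of one fixed duel rule.

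## 1 Introduction

A common way to aggregate binary evaluations is to decide each issue by majority and then repair the result if it is infeasible. Dokow and Falik [DF12] call such an aggregator a *correction*, and they study when a correction can be *Hamming manipulation free* (HMF). This means that no voter can increase, by lying, the number of issues on which society agrees with her.

In preference aggregation the issues are the pairs of alternatives. They show that the nearest neighbour correction of majority is HMF for three alternatives but not for four. In a footnote, they announce that a *random* correction of a monotone issue-by-issue function can be HMF for four alternatives.

These results leave room for hope. A strategy-proof aggregator might only need to overrule the majority on a few issues, and a lottery might remove even that need. This paper asks how much of the majority's decision can in fact be kept. We demand nothing on profiles with a Condorcet cycle, and we count only disagreements with a majority opinion that is itself feasible. Even so, for many alternatives and sufficiently many voters, a deterministic aggregator must sometimes give up about half of the issues. A random one must sometimes give up about a third.

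### 1.1 An example

Take four alternatives. Let $a$ and $d$ compete by majority vote for places 1 and 4, and let $b$ and $c$ compete for places 2 and 3.

| Majority ranking | Output | Issues in agreement |
|---|---|---|
| $a\succ b\succ c\succ d$ | $a\succ b\succ c\succ d$ | 6 of 6 |
| $b\succ a\succ d\succ c$ | $a\succ b\succ c\succ d$ | 4 of 6 |
| $c\succ b\succ d\succ a$ | $d\succ c\succ b\succ a$ | 4 of 6 |

Table 1: A duel rule

The duel between $a$ and $d$ settles five issues at once. Still, a voter who prefers $a$ to $d$ never gains by helping $d$ win.

With $k$ alternatives such a rule reads only $\lfloor k/2\rfloor$ of the $\binom k2$ majorities. We will see that no aggregator has an asymptotically better guarantee, even if it reads the entire profile.

### 1.2 Earlier work

Bossert and Storcken [BS92] introduced strategy-proofness with respect to the Kemeny distance. Further positive and negative results appear in [Ath16, ABE25]. Eberl and Lederer [EL26] prove that no deterministic HMF aggregator always returns a transitive majority relation, provided that $k\ge4$, $n\ge9$ and $n\notin\{10,12,14,16\}$. This is the closest result to ours. It shows that some issue must be lost in some profile. We determine the asymptotic fraction that must be lost, and we also allow lotteries.

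Another line of work keeps the majority intact and weakens the notion of manipulation [DF12, BS14, BE20].

A parallel question has been answered for the choice of a single winner. Brandt, Lederer and Romen [BLR22] show that a strategy-proof lottery can promise a Condorcet winner probability $2/k$ and no more, for $k,n\ge3$. Their optimal rule holds one random duel. They rely on the characterizations of Gibbard [Gib77] and Barberà [Bar79], in which voters may have any preference over the outcomes. Those characterizations do not apply here, since a voter's favourite ranking determines her whole utility function.

We do borrow two ideas from Gibbard. Duel rules are ranking analogues of his *duples*, and Definition 5.1 is modelled on his notion of a *localized* rule.

### 1.3 Structure of the paper and results

#### 1.3.1 Structure

Section 2 fixes the model. Section 3 constructs the duel rules. Sections 4 and 5 prove the matching bounds for deterministic and random aggregators, and can be read independently.

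#### 1.3.2 Results

The *fidelity* of an aggregator is the expected fraction of issues on which it is guaranteed to follow a feasible majority.

- **Duel rules.** For all $k$ and $n$ there is an anonymous deterministic HMF aggregator with fidelity above $1/2$. A lottery over such aggregators has fidelity above $2/3$ (Theorem 3.3).

- **Deterministic aggregators.** If $n\ge n_0(k)$, every deterministic HMF aggregator has fidelity at most $1/2+O(1/k)$ (Theorem 4.7). The threshold $n_0(k)$ comes from Ramsey theory and is very large. For aggregators that depend only on the majority tournament, any odd $n>k(k-1)$ suffices, and the aggregator is within distance $O(k)$ of a fixed duel rule on every profile (Corollary 4.5).

- **Random aggregators.** Every random HMF aggregator has fidelity at most $2/3+O(k^{-1/19}+n^{-1/113})$ (Theorem 5.5). In particular, once $k$ and $n$ exceed an absolute constant, majority has no random HMF correction.

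The upper bounds assume neither anonymity, neutrality nor unanimity. They are asymptotic, and we have not optimized their constants or exponents. Duel rules are not unanimous, and we do not determine the best fidelity of unanimous aggregators.

## 2 The setting

Let $A$ be a set of $k\ge3$ alternatives. An *issue* is an unordered pair of alternatives, so there are $m=\binom k2$ issues. We work with antisymmetric arrays $v=(v_{ab})$. Inner products and norms are summed over issues:
$$\langle v,v'\rangle=\sum_{\{a,b\}}v_{ab}v'_{ab}.$$

An evaluation is a *tournament*: an array $T$ with entries $\pm1$, where $T_{ab}=1$ means that $a$ beats $b$. We write $T^e$ for $T$ with the issue $e$ reversed. The set $X$ of feasible evaluations consists of the transitive tournaments, or *rankings*. If $x$ is a ranking, then $-x$ is its reverse. The Hamming distance satisfies
$$\langle x,y\rangle=m-2d(x,y).$$

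A *deterministic aggregator* is a map $f:X^n\to X$. A *random aggregator* assigns to each profile a lottery over $X$. Only the mean of the lottery will matter, so we regard it as a map $f:X^n\to\operatorname{conv}(X)$.

All constants in $O(\cdot)$ are absolute.

**Definition 2.1: Hamming manipulation free.** An aggregator is *HMF* if no voter can lower the expected distance between the outcome and her true ranking by misreporting. That is, for every profile $\mathbf x$, voter $i$ and ranking $y$,
$$\langle x^i,\ f(\mathbf x)-f(y,x^{-i})\rangle\ge0 .\qquad∎$$

**Definition 2.2: Fidelity.** A profile is *consistent* if no issue is tied and the majority tournament $\operatorname{maj}(\mathbf x)$ is a ranking. The *fidelity* of $f$ is
$$\min_{\mathbf x\text{ consistent}}\left(\frac12+\frac{\langle \operatorname{maj}(\mathbf x),f(\mathbf x)\rangle}{2m}\right).\qquad∎$$

The expression in parentheses is the expected fraction of issues on which $f$ follows the majority. A correction of majority has fidelity $1$.

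We will build profiles in which every majority margin is at least $2$ in absolute value. Such a profile can be *padded* to any larger number of voters, by adding fixed pairs of opposite rankings and at most one further fixed ranking. Padding creates no ties and preserves the majority tournament.

## 3 Duel rules

We also describe a ranking by its position function $p:A\to\{1,\dots,k\}$, with position $1$ at the top. The *length* of the issue $\{a,b\}$ under $p$ is $|p(a)-p(b)|$.

**Definition 3.1: Duel rule.** Let $p$ be a ranking and let $M$ be a matching, that is, a set of disjoint issues. The *duel rule* $\Delta[p,M]$ maps a tournament $T$ to the following ranking. For each $\{a,b\}\in M$, the winner in $T$ takes the better of the positions $p(a),p(b)$, and the loser takes the other. Each unmatched alternative $c$ takes position $p(c)$. ∎

A duel rule defines an anonymous aggregator: apply it to the majority tournament, breaking ties by a fixed ranking.

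**Proposition 3.2:** *The aggregator defined by a duel rule is HMF.*

**Proof:** We use a standard property of transpositions. Suppose $a$ is above $b$ in both $x$ and $\pi$. Then exchanging $a$ and $b$ in $\pi$ lowers $\langle x,\pi\rangle$ by
$$2+2\sum_c(x_{ac}+x_{cb}),$$
where $c$ ranges over the alternatives between $a$ and $b$ in $\pi$. Each term $x_{ac}+x_{cb}$ is nonnegative, because $x$ is transitive.

A lie can only change a duel from the result the voter prefers to the other result. Apply these changes one at a time. Each is an exchange of the above kind, and so moves the outcome away from her ranking. ∎

**Theorem 3.3:** *For all $k\ge3$ and $n\ge1$ there is an anonymous deterministic HMF aggregator with fidelity at least $\frac12+\frac1{2k}$. There is also a lottery over anonymous deterministic HMF aggregators with fidelity at least $\frac23+\frac1{3k}$.*

**Proof:** Given $p$, let $M$ match the alternatives in positions $i$ and $k+1-i$, for $1\le i\le r=\lfloor k/2\rfloor$. Let $z$ be the majority ranking. The output agrees with $z$ on the $r$ issues of $M$.

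An *enclosure* is a duel $\{a,b\}\in M$ together with an alternative $c$ placed between $a$ and $b$. The duels are nested, so the enclosures do not depend on who wins. Every issue outside $M$ is $\{a,c\}$ or $\{b,c\}$ for exactly one enclosure. Hence there are $(m-r)/2$ enclosures.

If $a$ wins the duel, the output has $a\succ c\succ b$. Since $z$ ranks $a$ above $b$, it agrees with at least one of $a\succ c$ and $c\succ b$. It agrees with both exactly when it places $c$ between $a$ and $b$. So there are always at least
$$r+\frac{m-r}2=\frac m2+\frac r2$$
agreements.

Now draw $p$ uniformly. The three alternatives of an enclosure form a uniformly random ordered triple, so $c$ is the middle one in $z$ with probability $1/3$. The expected number of agreements is
$$r+\frac43\cdot\frac{m-r}2=\frac{2m}3+\frac r3 .$$
Both claims follow from $r\ge m/k$. ∎

## 4 Deterministic aggregators

### 4.1 Motivation

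The smallest possible lie exchanges two adjacent alternatives, and it affects a single issue. We first show that, for functions of the majority tournament, immunity to these lies already forces the approximate shape of a duel rule. We then find such a function inside any deterministic HMF aggregator with enough voters.

### 4.2 Functions of the majority tournament

**Definition 4.1: Local truthfulness.** A map $h$ from tournaments to rankings is *locally truthful* if
$$d(x,h(T))\le d\big(x,h(T^{\{a,b\}})\big)$$
whenever $T_{ab}=1$ and the ranking $x$ places $a$ immediately above $b$. An issue $e$ is *pivotal* at $T$ if $h(T^e)\ne h(T)$. ∎

In the next two lemmas $h$ is locally truthful.

**Lemma 4.2:** *Let $e=\{a,b\}$ be pivotal at $T$. Then $h(T)$ agrees with $T$ on $e$. Moreover, exchanging $a$ and $b$ in $h(T^e)$ gives a ranking at distance at most $1$ from $h(T)$.*

**Proof:** Assume $T_{ab}=1$. Put $\pi=h(T)$, $\pi'=h(T^e)$ and $D=(\pi-\pi')/2$. Merge $a$ and $b$ into one element $*$. On the resulting $k-1$ elements, define an antisymmetric integer array $C$ by
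$$C_{cc'}=D_{cc'},\qquad C_{*c}=D_{ac}+D_{bc}.$$
If $\nu(c)$ and $\nu'(c)$ count the members of $\{a,b\}$ above $c$ in $\pi$ and $\pi'$, then $C_{*c}=\nu(c)-\nu'(c)$.

Let $\pi''$ be $\pi'$, with $a$ and $b$ exchanged if necessary so that it agrees with $\pi$ on $e$. Then $\pi$ and $\pi''$ differ on exactly $|C_{*c}|$ of the two issues $\{a,c\},\{b,c\}$. Therefore
$$d(\pi,\pi'')=\|C\|_1.\tag{1}$$

A ranking $y$ of the merged set gives a ranking $x$ with $a$ immediately above $b$, and $\langle x,D\rangle=D_{ab}+\langle y,C\rangle$. Local truthfulness, applied to both $y$ and $-y$, gives
$$|\langle y,C\rangle|\le D_{ab}\quad\text{for all }y.$$

Take $y$ uniformly at random. Then $\mathbb E\,y_{uv}y_{uw}=1/3$ for distinct $u,v,w$, and disjoint pairs are uncorrelated. Hence
$$3\,\mathbb E\langle y,C\rangle^2=\sum_{\{u,v\}}C_{uv}^2+\sum_u\Big(\sum_vC_{uv}\Big)^2\le3D_{ab}^2.\tag{2}$$
If $D_{ab}=0$, then $C=0$ and $\pi'=\pi''=\pi$, although $e$ is pivotal. So $D_{ab}=1$, which proves the first claim.

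By (1), it remains to show that $\|C\|_1\le1$. If some row sum of $C$ is nonzero, then at least two are, and (2) gives $\|C\|_1\le1$.

Suppose instead that all row sums vanish and $C\neq0$. By (2), $C$ is a directed triangle with unit entries. The triangle must contain $*$, since $\pi$ has no cycle. Write it as $C_{*c}=C_{cc'}=C_{c'*}=1$. Then $c$ is above $c'$ in $\pi$ and below it in $\pi'$. Thus $\nu(c)\le\nu(c')$ and $\nu'(c')\le\nu'(c)$. These give $C_{*c}\le C_{*c'}$, that is, $1\le-1$, a contradiction. ∎

Let $p_T$ be the position function of $h(T)$. Let $M_T$ be the set of issues that are pivotal at $T$ and have length at least $5$ under $p_T$.

**Lemma 4.3:** *$M_T$ is a matching. Each $e\in M_T$ is also pivotal at $T^g$, for every issue $g$. At most $4.5k$ issues are pivotal at $T$.*

**Proof:** Let $\tau(T,e)$ be the transposition of the two alternatives of $e$ if $e$ is pivotal at $T$, and the identity otherwise. By Lemma 4.2, every alternative $c$ satisfies
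$$|p_{T^e}(c)-p_T(\tau(T,e)c)|\le1.$$

Let $e=\{a,b\}\in M_T$. It is pivotal at $T^e$ by definition, so take $g\ne e$, with names chosen so that $b\notin g$. Reversing $e$ and $g$ in either order gives the same tournament. Following the position of $b$ along the two routes gives
$$\big|\,p_T\big(\tau(T,e)\tau(T^e,g)\,b\big)-p_T\big(\tau(T,g)\tau(T^g,e)\,b\big)\big|\le4.$$
The first argument is $a$. If $e$ were not pivotal at $T^g$, the second argument would be $b$, although $e$ has length at least $5$. So $e$ is pivotal at $T^g$, and the inequality reads
$$|p_T(a)-p_T(\tau(T,g)a)|\le4.$$
In particular, if $g$ contains $a$ then $g\notin M_T$. Thus $M_T$ is a matching.

Finally, $|M_T|\le k/2$, and at most $4k$ issues have length at most $4$. ∎

**Theorem 4.4:** *For every locally truthful $h$ there is a duel rule $\Delta$ such that $d(h(T),\Delta(T))\le1000k$ for all tournaments $T$.*

**Proof:** For two duel rules, let $\operatorname{dist}$ be the maximum, over all tournaments, of the $\ell_1$ distance between the position functions of their outputs. It satisfies the triangle inequality, and it has two further properties.

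(i) $\operatorname{dist}(\Delta[p,M],\Delta[p',M])\le\|p-p'\|_1$, since sorting a pair of numbers does not increase $\ell_1$ distances.

(ii) Deleting issues from $M$ moves $\Delta[p,M]$ by at most twice their total length under $p$.

Attach to each tournament the duel rule $\Delta_T=\Delta[p_T,M_T]$. By Lemma 4.2, $\Delta_T(T)=h(T)$. We compare $\Delta_T$ with $\Delta_{T^e}$.

If $e$ is not pivotal at $T$, then $p_T=p_{T^e}$. Lemma 4.3, applied at both tournaments, gives $M_T=M_{T^e}$. So $\Delta_T=\Delta_{T^e}$.

Suppose $e$ is pivotal, and write $p=p_T$, $M=M_T$ and $M'=M_{T^e}$. Define $p'$ as follows.

- If $e\in M\cap M'$, let $p'$ be $p_{T^e}$ with the two alternatives of $e$ exchanged. Lemma 4.2 gives $\|p-p'\|_1\le2$.
- Otherwise let $p'=p_{T^e}$. Now $e$ has length at most $4$ under $p$ or under $p'$, so Lemma 4.2 gives $\|p-p'\|_1\le8+2$.

In both cases $\Delta_{T^e}=\Delta[p',M']$.

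Let $g\in M\setminus M'$ have length $\ell\ge5$ under $p$. By Lemma 4.3 it is pivotal at $T^e$, so its length under $p_{T^e}$ is at most $4$. Its length under $p'$ is the same, because in the first case $g$ is disjoint from $e$. Its two alternatives therefore contribute at least $\ell-4\ge\ell/5$ to $\|p-p'\|_1$. So the issues of $M\setminus M'$ have total length at most $50$ under $p$. Likewise, those of $M'\setminus M$ have total length at most $50$ under $p'$.

Passing through $\Delta[p,M\cap M']$ and $\Delta[p',M\cap M']$, and using (i) and (ii), we get
$$\operatorname{dist}(\Delta_T,\Delta_{T^e})\le100+10+100=210.$$

Fix a tournament $T_0$ and put $\Delta=\Delta_{T_0}$. Given $T$, walk from $T_0$ to $T$ by reversing, once each, the issues on which they differ. At each step choose a non-pivotal issue if one is available. The attached duel rule does not change until the first moment at which all remaining issues are pivotal. By Lemma 4.3, at most $4.5k$ steps remain at that moment. Hence $\operatorname{dist}(\Delta,\Delta_T)\le945k$.

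The Hamming distance between two rankings is at most the $\ell_1$ distance between their position functions [DG77]. Evaluating both rules at $T$ completes the proof. ∎

**Corollary 4.5:** *Let $n>k(k-1)$ be odd, and let $f=h\circ\operatorname{maj}$ be a deterministic HMF aggregator. Then $h$ is locally truthful. Consequently, $f$ is within distance $1000k$ of one fixed duel rule on every profile.*

**Proof:** Let $T,a,b,x$ be as in Definition 4.1. We use McGarvey's construction [McG53]. Start with one voter holding $x$. For each issue on which $T_{cc'}=1$ and $x_{cc'}=-1$, add two voters. One has $c\succ c'$ at the top, the other has $c\succ c'$ at the bottom, and they order the remaining alternatives oppositely. Complete the profile with pairs of opposite rankings.

The array of margins is now exactly $T$. By exchanging $a$ and $b$, the first voter turns the majority tournament into $T^{\{a,b\}}$. So $h$ is locally truthful, and Theorem 4.4 applies. ∎

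The linear error term cannot be avoided. For $3\mid k$, split the alternatives into triples and order the triples in a fixed way. Inside each triple use the nearest neighbour correction, which is HMF [DF12, Claim 5.6]. The resulting HMF aggregator has $6^{k/3}$ outputs, whereas a duel rule has at most $2^{k/2}$. By counting inversion tables, a ball of radius $t$ contains at most $\binom{k+t}{t}$ rankings. Covering the former outputs by balls around the latter thus requires $t=\Omega(k)$.

### 4.3 General aggregators

A general aggregator may react differently to the same change in the majority, depending on which voter caused it. We remove this dependence with the following case of Gallai's theorem (see [GRS90]).

*For all $L\ge2$ and $r\ge1$ there is $R$ such that every $r$-colouring of $\{0,\dots,R\}^{L-1}$ has a monochromatic set $\{v,\ v+\lambda\mathbf 1_1,\dots,v+\lambda\mathbf 1_{L-1}\}$, where the $\mathbf 1_i$ are the unit vectors and $\lambda$ is a positive even integer.*

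**Lemma 4.6:** *For every $k$ there is $n_0(k)$ with the following property. If $n\ge n_0(k)$ and $f$ is a deterministic HMF aggregator, then there are tie-free profiles $\mathbf x_T$, one for each tournament $T$, such that $\operatorname{maj}(\mathbf x_T)=T$ and $h(T)=f(\mathbf x_T)$ is locally truthful.*

**Proof:** Give each issue $e=\{a,b\}$ its own *panel* of voters, all of whom rank $a$ and $b$ adjacently. A voter's *type* is her ranking with $a$ and $b$ merged. There are $L=(k-1)!$ types, and the panel has $2N$ voters of each type. The value of $N$ will depend on the panel.

A *setting* of the panel is a vector $c\in\{-N,\dots,N\}^L$. In this setting, the first $N+c_y$ voters of type $y$ rank $a$ above $b$, and the others rank $b$ above $a$. The panel contributes $2\sum_yc_y$ to the margin of $a$ over $b$. It contributes nothing to any other margin, since opposite types cancel.

A *fan* consists of a *lower* setting $c$ and the $L$ *upper* settings $c+\lambda\mathbf 1_y$, where $\lambda\ge2$ and $\sum_yc_y=1-\lambda$. The margin is at most $-2$ in the lower setting and equals $2$ in the upper ones.

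For every $r$, if $N$ is large enough, then any $r$-colouring of the settings has a fan whose upper settings share a colour. To see this, take $N=LR$. Complete each point of $\{0,\dots,R\}^{L-1}$ to a setting of sum $1$ by appending a last coordinate, and apply Gallai's theorem. The lower setting is $(v,\ 1-\lambda-\sum_iv_i)$.

Number the panels $1,\dots,m$. Choose $N_1,\dots,N_m$ in turn, with $N_j$ large enough for $(k!)^{K_j}$ colours, where
$$K_j=(L+1)^{m-j}\prod_{i<j}(2N_i+1)^L .$$
Let $n_0(k)$ be the total size of the panels, and pad to $n$ voters.

Now choose a fan in each panel, in the order $j=m,\dots,1$. Colour each setting of panel $j$ by a list of values of $f$: those obtained as the panels $i<j$ range over all their settings and the panels $i>j$ range over their chosen fans. The list has $K_j$ entries, so there is a fan whose upper settings share a colour.

When all panels are in their fans, replacing one upper setting by another never changes $f$. To define $\mathbf x_T$, put the panel of $\{a,b\}$ in an upper setting if $T_{ab}=1$, and in its lower setting otherwise. Then $\operatorname{maj}(\mathbf x_T)=T$, and $h(T)$ does not depend on which upper settings are used.

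Finally, let $x$ rank the two alternatives of $e$ adjacently, in the order given by $T$, and let $y$ be its type. Compute $h(T)$ and $h(T^e)$ using the settings $c$ and $c+\lambda\mathbf 1_y$ in the panel of $e$, and identical settings in all other panels. The two profiles differ in $\lambda$ voters, all of whom hold $x$ in the profile for $T$. Change their reports one at a time. Since $f$ is HMF, no step brings the outcome closer to $x$. ∎

**Theorem 4.7:** *For $n\ge n_0(k)$, the largest fidelity of a deterministic HMF aggregator lies between*
$$\frac12+\frac1{2k}\qquad\text{and}\qquad\frac12+\frac{2002}{k-1}.$$
*The same bounds hold among aggregators of the form $h\circ\operatorname{maj}$, for every odd $n>k(k-1)$.*

**Proof:** The lower bound is Theorem 3.3. For the upper bound, take $h$ from Lemma 4.6 or Corollary 4.5, and take $\Delta=\Delta[p,M]$ from Theorem 4.4.

Let $z$ be a ranking in which the two alternatives of each issue of $M$ are adjacent. Let $z'$ be its reverse, with the order inside each of these pairs restored. Then $\Delta(z)=\Delta(z')$, so $d(h(z),h(z'))\le2000k$. Also $d(z,z')\ge m-k/2$. By the triangle inequality,
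$$\max\{d(z,h(z)),\ d(z',h(z'))\}\ge m/2-1001k.$$
Both $h(z)$ and $h(z')$ are outputs of the aggregator on consistent profiles, with majority rankings $z$ and $z'$ respectively. Dividing by $m$ gives the bound. ∎

## 5 Random aggregators

### 5.1 Motivation

A random HMF aggregator is only required to be strategy-proof in expectation, so the integrality used in Lemma 4.2 is not available. We replace it with a counting argument.

A voter who exchanges two adjacent alternatives can affect other issues only to the extent that she affects the issue she lied about. This direct effect must be small on average, because there are too few rankings to follow many independent random majorities. After grouping the alternatives into blocks, we obtain a map with the following property.

For a function $\varphi$ of a tournament $t$, write
$$\partial_{ij}\varphi=\tfrac12\big(\varphi|_{t_{ij}=1}-\varphi|_{t_{ij}=-1}\big).$$
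These operators commute and do not increase the supremum norm.

**Definition 5.1: Localized map.** Let $q\ge4$, and let $G$ map tournaments on $\{1,\dots,q\}$ into the convex hull of the rankings of $\{1,\dots,q\}$. We call $G$ *$\eta$-localized* if, at every tournament and for all distinct $i,j,u,v$,
$$|\partial_{ij}G_{uv}|\le\eta,\tag{3}$$
$$|\partial_{ij}(G_{iu}+G_{ju})|\le\eta.\tag{4}$$
The *score* of $G$ is the average of $z_{iu}G_{iu}(z)$ over all rankings $z$ and all pairs $\{i,u\}$. ∎

The counting argument is a biased version of the Erdős–Moon bound for random tournaments [EM65].

**Lemma 5.2:** *Let $Y\subseteq\{\pm1\}^L$ be nonempty, with $|Y|\le r!$. Let $t_1,\dots,t_L$ be independent signs with mean $\theta$. Then*
$$\mathbb E\max_{y\in Y}\sum_e(t_e-\theta)y_e\le2\sqrt{(1-\theta^2)\,L\,r\ln r}.$$

**Proof:** Let $t'$ be an independent copy of $t$. By convexity, the left side is at most $\mathbb E\max_y\sum_e(t_e-t'_e)y_e$. Given the numbers $|t_e-t'_e|$, the nonzero differences have independent fair signs. The standard bound on a maximum of sub-Gaussian variables bounds the conditional expectation by $\sqrt{2V\ln|Y|}$, where $V=\sum_e(t_e-t'_e)^2$. Now use $\mathbb EV=2L(1-\theta^2)$ and Jensen's inequality. ∎

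### 5.2 From an aggregator to a localized map

**Lemma 5.3:** *Let $q\ge4$, $k\ge q^9$ and $n\ge q^{56}$. Suppose a random HMF aggregator $f$ has fidelity $\rho$. Then there is an $\eta$-localized map on $q$ elements with $\eta=O(q^{-7/2}\sqrt{\log q})$ and score at least $2\rho-1-6/q$.*

**Proof:** Put $s=q^7$, $N=q^{40}$ and $w=\lfloor k/(qs)\rfloor$. Choose disjoint *blocks* $B_1,\dots,B_q\subseteq A$, each divided into $s$ *cells* of $w$ alternatives. Fewer than $qs$ alternatives are left over.

A *link* is a pair of cells from different blocks, with a chosen orientation. A *state* $T$ assigns a sign $T_e$ to each link $e$. For disjoint $U,V\subseteq A$, let $I_{UV}$ be the array equal to $1$ on $U\times V$, to $-1$ on $V\times U$, and to $0$ elsewhere. For a link $e=(C,C')$ write $I_e=I_{CC'}$.

*Step 1: a random profile for each state.* Each link $e=(C,C')$, with $C\subseteq B_i$ and $C'\subseteq B_j$, receives a panel of $N$ couples of voters. The *units* of this panel are $B_i\cup B_j$ and the other $q-2$ blocks. Fix an order inside each unit, such that $C$ and $C'$ are two consecutive intervals. Fix also an order of the leftover alternatives.

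Each couple independently draws a uniform ranking of the $q-1$ units and a fair coin. Its first voter orders the units as drawn. On heads, she uses the fixed internal orders and puts the leftover alternatives on top. On tails, she uses the reversed internal orders and puts the leftover alternatives at the bottom. Her partner takes the reverse of her ranking.

Each of the $2N$ voters then receives a *bit* $\pm1$, which overrides the order of the two consecutive cells $C,C'$. So voter $\ell$ holds the ranking $\bar x^\ell\pm I_e$, where her *background* $\bar x^\ell$ vanishes on $C\times C'$. All backgrounds in the panel have the same distribution, and partners have opposite backgrounds.

In state $T$, the voters with bit $+1$ form a uniformly random subset of size $N+T_e$. This subset is independent of the backgrounds, and different panels are independent. The rankings in the panel always sum to $2T_eI_e$.

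Add two fixed voters who order the blocks oppositely, agree inside each block, and put the leftover alternatives at the bottom in the same order. So far there are $2N\binom q2s^2+2\le q^{56}$ voters. Pad to $n$ voters. Let $F(T)\in\operatorname{conv}(X)$ be the expectation of $f$ on the resulting random profile.

*Step 2: the incentive constraint.* Fix a link $e$, and let $\partial_e$ denote half the difference between $T_e=1$ and $T_e=-1$. We claim that any two distinct units $U,V$ of its panel satisfy
$$|\partial_e\langle I_{UV},F\rangle|\le\partial_e\langle I_e,F\rangle+\varepsilon,\qquad\text{where }\varepsilon=2m\sqrt{2q/N}.\tag{5}$$

Fix the signs of the other links. Give voter $\ell$ of the panel the weight $\omega_\ell=q-1$ if she places $U$ immediately above $V$, and the weight $0$ otherwise. This event has probability $1/(q-1)$. Conditionally on it, every entry of her background has mean zero, except those between $U$ and $V$. Therefore the array $\xi^\ell=\omega_\ell(\bar x^\ell+I_e)$ has mean
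$$\mu=I_{UV}+I_e.$$
Each entry of $\xi^\ell$ has variance at most $q$, and distinct couples are independent. So for every fixed set $S$ of at least $N$ voters of the panel,
$$\mathbb E\,\Big\|\frac1{|S|}\sum_{\ell\in S}\xi^\ell-\mu\Big\|_1\le m\sqrt{2q/N}=\varepsilon/2.\tag{6}$$

Let $\mathbf x_S$ be the profile in which $S$ is the set of voters of this panel with bit $+1$. Let $F_r$ be the expectation of $f(\mathbf x_S)$ when $S$ is uniform of size $r$.

For $r\in\{N,N+1\}$, draw such an $S$ and a uniform voter $J\in S$. Put $S'=S\setminus\{J\}$. In $\mathbf x_S$ voter $J$ holds $\bar x^J+I_e$, and she can produce $\mathbf x_{S'}$ by lying. Since $\omega_J\ge0$, the HMF property gives
$$\mathbb E\langle\xi^J,f(\mathbf x_S)\rangle\ge\mathbb E\langle\xi^J,f(\mathbf x_{S'})\rangle.$$

Given $S$, the backgrounds and the other panels, $J$ is uniform in $S$. The entries of $f$ lie in $[-1,1]$, so (6) shows that the left side is within $\varepsilon/2$ of $\langle\mu,F_r\rangle$.

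Similarly, $S'$ is uniform of size $r-1$. Given $S'$, the backgrounds and the other panels, $J$ is uniform in the complement of $S'$, which has at least $N$ voters. So the right side is within $\varepsilon/2$ of $\langle\mu,F_{r-1}\rangle$.

Thus $\langle\mu,F_r-F_{r-1}\rangle\ge-\varepsilon$. Averaging over the two values of $r$ gives $\partial_e\langle I_{UV}+I_e,F\rangle\ge-\varepsilon$. The same holds with $U$ and $V$ interchanged, which proves (5).

*Step 3: passing to blocks.* A tournament $t$ on the blocks defines a state $\hat t$, in which each link follows its two blocks. Put
$$G_{uv}(t)=\frac{\langle I_{B_uB_v},F(\hat t)\rangle}{(sw)^2}.$$
This is the mean of the ranking induced on one random representative from each block. Hence $G(t)$ lies in the convex hull of the rankings.

Fix $i,j$ and all entries of $t$ except $t_{ij}$. Orient the $s^2$ links between $B_i$ and $B_j$ from $B_i$ to $B_j$, and give them independent signs with mean $\theta\in(-1,1)$. All other links follow $t$. Sums over $e$ below range over these $s^2$ links. Every function $\varphi$ of the state satisfies the standard identities
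$$\frac{d}{d\theta}\mathbb E_\theta\varphi=\sum_e\mathbb E_\theta\,\partial_e\varphi,\qquad \mathbb E_\theta\,\partial_e\varphi=\frac{\mathbb E_\theta[(T_e-\theta)\varphi]}{1-\theta^2}.$$
The panels of these links all have the same units. So (5) gives
$$\Big|\frac d{d\theta}\mathbb E_\theta\langle I_{UV},F\rangle\Big|\le\frac{w^2}{1-\theta^2}\,\mathbb E_\theta\sum_e(T_e-\theta)\frac{\langle I_e,F(T)\rangle}{w^2}+s^2\varepsilon.$$

Choosing a random representative from each cell shows that the vector $(\langle I_e,F(T)\rangle/w^2)_e$ is a convex combination of sign vectors induced by rankings of $2s$ cells. By Lemma 5.2, the first term on the right is at most
$$\frac{2w^2s\sqrt{2s\ln(2s)}}{\sqrt{1-\theta^2}}.$$
Integrate over $\theta\in(-1,1)$ and divide by $(sw)^2$. Since $k\le2wqs$, we have $m/w^2\le2q^2s^2$. It follows that reversing $t_{ij}$ changes $\langle I_{UV},F(\hat t)\rangle/(sw)^2$ by
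$$O\Big(\sqrt{\tfrac{\log s}s}+\frac{q^{5/2}s^2}{\sqrt N}\Big)=O\big(q^{-7/2}\sqrt{\log q}\big).$$
Taking $(U,V)=(B_u,B_v)$ gives (3). Taking $(U,V)=(B_i\cup B_j,B_u)$ gives (4).

*Step 4: the score.* Let $z$ be a ranking of the blocks. Every profile that can arise in state $\hat z$ is consistent, with the same majority ranking $z^*$. This ranking follows $z$ between blocks and follows the two fixed voters elsewhere. Hence
$$\langle z^*,F(\hat z)\rangle\ge(2\rho-1)m.$$
The issues that do not join two different blocks form a fraction at most $1/q+2qs/k\le3/q$ of all issues. Discarding them changes an average of numbers in $[-1,1]$ by at most $6/q$. So the average of $z_{uv}G_{uv}(z)$ over all pairs is at least $2\rho-1-6/q$. ∎

### 5.3 The score of a localized map

We now show that, after symmetrization, $G_{iu}$ is nearly proportional to the difference between the numbers of wins of $i$ and $u$. On a ranking, the average gap between two elements is about a third of the largest gap. This is the source of the constant.

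**Lemma 5.4:** *An $\eta$-localized map has score at most $\frac13+O(\delta)$, where $\delta=\sqrt{(\log q)/q}+q^3\eta$.*

**Proof:** Average $G$ over all relabellings of the elements, and then replace it by $(G(t)-G(-t))/2$. The result is still $\eta$-localized and has the same score. So we may assume that $G$ commutes with relabellings and is odd. Write $\varphi\approx\psi$ if $\|\varphi-\psi\|_\infty=O(\eta)$.

*Step 1: second differences.* Let $i,j,u,v$ be distinct. By (4) and then (3),
$$\partial_{iv}\partial_{ij}G_{iu}\approx-\partial_{ij}\partial_{iv}G_{ju}\approx0.\tag{7}$$
Interchanging the roles of $i$ and $u$ gives $\partial_{uv}\partial_{uj}G_{iu}\approx0$ as well.

Next put $\kappa=\partial_{ij}\partial_{uv}G_{iu}$. By (4),
$$\kappa\approx-\partial_{ij}\partial_{uv}G_{ju}\approx\partial_{ij}\partial_{uv}G_{jv}\approx-\partial_{ij}\partial_{uv}G_{iv}.$$
Every pair $g$ other than $\{i,j\}$ and $\{u,v\}$ is disjoint from one of $\{i,u\},\{j,u\},\{j,v\},\{i,v\}$. So (3) gives $\partial_g\kappa\approx0$. The function $\kappa$ does not depend on the two excluded pairs at all.

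The relabelling $\sigma=(i\,u)(j\,v)$ satisfies $\kappa(\sigma t)=-\kappa(t)$, because $G_{ui}=-G_{iu}$. The tournaments $t$ and $\sigma t$ differ on at most $4q$ pairs. Therefore
$$\|\partial_{ij}\partial_{uv}G_{iu}\|_\infty=O(q\eta).\tag{8}$$

*Step 2: the form of $G$.* Fix $i$, $u$ and the value of $t_{iu}$. Expectations in this step refer to a uniformly random tournament with this value of $t_{iu}$.

Let $\varphi$ be the average of $G_{iu}$ over the entries disjoint from $\{i,u\}$. By (3), $\varphi=G_{iu}+O(q^2\eta)$. The function $\varphi$ depends only on the variables $\zeta_j=(t_{ij},t_{uj})$, for $j\ne i,u$. Let $\varphi_j(\zeta_j)=\mathbb E[\varphi\mid\zeta_j]$.

Consider the effect on $\varphi$ of changing the $j$th variable from $\zeta'_j$ to $\zeta_j$. By (7) and (8), altering one other variable changes this effect by $O(q\eta)$. So, whatever the other variables are, the effect equals
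$$\varphi_j(\zeta_j)-\varphi_j(\zeta'_j)+O(q^2\eta).$$
Pass from a uniformly random $\zeta'$ to $\zeta$ one variable at a time, and average over $\zeta'$. This gives
$$G_{iu}=\mathbb E\varphi+\sum_{j\ne i,u}\big(\varphi_j(\zeta_j)-\mathbb E\varphi\big)+O(q^3\eta).$$

Now let $t_{iu}$ vary as well. Since $G$ is odd, $\mathbb E\varphi$ is a multiple of $t_{iu}$. The $j$th summand is an odd function of $t_{iu},t_{ij},t_{uj}$ with mean zero given $t_{iu}$. It is therefore a linear combination of $t_{ij}$, $t_{uj}$ and $t_{iu}t_{ij}t_{uj}$.

By relabelling, the coefficients do not depend on $i,u,j$. Since $G_{ui}=-G_{iu}$, the coefficients of $t_{ij}$ and $t_{uj}$ are opposite. So there are numbers $\alpha,\beta,\gamma$ such that, at every tournament,
$$G_{iu}(t)=\beta t_{iu}+\frac1{q-2}\sum_{j\ne i,u}\Big(\alpha(t_{ij}-t_{uj})+\gamma\,t_{iu}t_{ij}t_{uj}\Big)+O(q^3\eta).\tag{9}$$

*Step 3: $\beta$ and $\gamma$ are small.* Take a set $W$ of $r\in\{q,\lfloor q/2\rfloor\}$ elements. Let $t$ be uniformly random inside $W$ and fixed elsewhere, with every element outside $W$ beating every element of $W$. For distinct $i,u\in W$, equation (9) gives
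$$\mathbb E[t_{iu}G_{iu}(t)]=\beta+\gamma\,\frac{q-r}{q-2}+O(q^3\eta).$$
The restrictions of $G(t)$ and $-G(t)$ to $W$ are convex combinations of rankings of $W$. By Lemma 5.2 with $\theta=0$, the average of the left side over the pairs of $W$ is $O(\sqrt{(\log q)/q})$ in absolute value.

The choice $r=q$ gives $\beta=O(\delta)$. For $r=\lfloor q/2\rfloor$ the coefficient of $\gamma$ is at least $1/2$, so $\gamma=O(\delta)$ too.

*Step 4: rankings.* Let $z$ rank $i$ above $u$. Let $b_{iu}$ be the fraction of the other $q-2$ elements that lie between them. Then (9) becomes
$$G_{iu}(z)=2\alpha\,b_{iu}+O(\delta).$$
For the top and bottom elements $b_{iu}=1$, and $G_{iu}\le1$. Hence $2\alpha\le1+O(\delta)$. The average of $b_{iu}$ over all pairs is exactly $1/3$. So the score is $2\alpha/3+O(\delta)\le1/3+O(\delta)$. ∎

### 5.4 Impossibility theorem

**Theorem 5.5:** *For all $k\ge3$ and $n\ge1$, the largest fidelity of a random HMF aggregator lies between*
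$$\frac23+\frac1{3k}\qquad\text{and}\qquad\frac23+O\big(k^{-1/19}+n^{-1/113}\big).$$

**Proof:** The lower bound is Theorem 3.3, since a fixed lottery over HMF aggregators is HMF.

For the upper bound, put $q=\lfloor\min(k^{1/9},n^{1/56})\rfloor$. If $q<4$, the bound holds once the implied constant is large enough. Otherwise, Lemmas 5.3 and 5.4 show that the fidelity $\rho$ of any random HMF aggregator satisfies
$$2\rho-1-\frac6q\le\frac13+O\Big(\sqrt{\tfrac{\log q}q}\Big).$$
Hence $\rho\le\frac23+O(\sqrt{(\log q)/q})$, which implies the stated bound. ∎

**Corollary 5.6:** *There is an absolute constant $K$ such that, for all $k,n\ge K$, no random HMF aggregator returns the majority ranking on every consistent profile.*
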